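# A SHORT PROOF OF THE TAUBERIAN PROPERTY OF THE SADDLEPOINT UNDER A TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi (2006) stated that the saddlepoint of an $M$-estimate of location satisfies $\alpha(t)\sim H(t)/(2M)$ as $t\to\infty$, where $H(t)=-\log(1-F(t))$ is finite for all $t$ and $M$ is the supremum of the score function. As printed, the statement is false. For odd scores that are nonnegative on $(0,\infty)$ and tend to $M$, we give a short proof of the formula under the condition $H(t+1)\sim H(t)$. If the score is also continuous at the origin, this condition is necessary. The formula is thus proved in every case in which it is true, for a class of scores containing all those treated in the original proof.

*Key Words and Phrases:* Laplace transform, $M$-estimate, Saddlepoint approximations, Tail probability, Tauberian theorem.

## 1. Introduction

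Saddlepoint approximations go back to Daniels (1954), and their use for $M$-estimates is described in Field (1985) and Field and Ronchetti (1990). This paper concerns the way in which the saddlepoint reflects the tail of the underlying distribution.

Consider the $M$-estimate of location with score function $\psi$, based on a sample from a distribution function $F$. Its saddlepoint $\alpha(t)$ is the root in $\alpha$ of $g(t,\alpha)=0$, where

$$g(t,\alpha)=\int_{-\infty}^{\infty}\psi(x-t)\exp[\alpha\psi(x-t)]\,dF(x). \tag{1.1}$$

Write $\bar F=1-F$, $H=-\log\bar F$ and $M=\sup_{x>0}\psi(x)$. The main result of Takeuchi (2006), Theorem 4.1, asserts that

$$\alpha(t)\sim\frac{H(t)}{2M}\quad\text{as}\quad t\to\infty \tag{1.2}$$

for a bounded score and a continuous symmetric $F$ with unbounded support. The proof there, which is the only one known to us, begins by restricting $\psi$ to be continuous and strictly increasing and to lie above its chords from the origin to distant points. Even for such scores (1.2) can fail (Note 3.4). The theorem therefore cannot be proved verbatim, and we prove it under the tail condition that its truth requires.

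Section 2 settles the existence of the saddlepoint. In Section 3 we prove (1.2) under the conditions below, show that the tail condition is necessary for scores continuous at the origin, and derive a corrected form of Takeuchi's Tauberian corollary. No result of Takeuchi (2006) is used.

The following two conditions are in force unless otherwise stated.

(C. 1) $F(x)<1$ for every $x\in\mathbf R$.

(C. 2) $\psi$ is Borel measurable and odd, $0\le\psi(x)\le M$ for $x>0$, and $\lim_{x\to\infty}\psi(x)=M$, where $0<M<\infty$.

Every bounded, nondecreasing, odd score other than zero satisfies (C. 2). The tail condition, which will be mentioned whenever it is assumed, is

(C. 3) $H(t+u)\sim H(t)$ as $t\to\infty$, for every fixed $u\in\mathbf R$.

NOTE 1.1. If (C. 3) holds for one $u>0$, then it holds for all integer multiples of $u$ by iteration, and for all real shifts because $H$ is monotone. It holds whenever $H(t)\sim Ct^\gamma$ or $H(t)\sim C\log t$ with $C,\gamma>0$. This covers the normal, Laplace, logistic and Student distributions, and all the examples in Notes 4.2–4.4 of Takeuchi (2006). Conditions of this kind are not new: they belong to the study of the tail behavior of estimators, for which see Jurečková (1981) and He et al. (1990).

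The idea of locating the root through the sign of $g$ is taken from Takeuchi (2006), who refers to Takeuchi (1999) for it. Our lower estimate of $\alpha(t)$ is essentially that of Proposition 2.5 and (4.2) of the 2006 paper. The simplification is to test the sign directly at $\alpha=\lambda H(t)$, and to bound the integrand just to the left of $t$ by $M$ in absolute value. Then only powers of $\bar F(t)$ have to be compared. The chord inequality and the auxiliary equations of the original argument disappear, and so does the need for continuity or monotonicity of $\psi$, or symmetry of $F$.

## 2. Existence of the Saddlepoint

LEMMA 2.1. *For all large $t$, the equation $g(t,\alpha)=0$ has exactly one root $\alpha(t)$, and $g(t,\alpha)$ has the sign of $\alpha-\alpha(t)$.*

PROOF. For large $t$, conditions (C. 1) and (C. 2) show that $\psi(x-t)$ takes each sign on a set of positive $F$-measure. For $y\ne0$ the function $\alpha\mapsto ye^{\alpha y}$ is strictly increasing, and hence so is $g(t,\cdot)$. It is continuous because $\psi$ is bounded. As $\alpha\to\pm\infty$, the part of (1.1) over $\{\pm\psi(x-t)>0\}$ tends to $\pm\infty$ by monotone convergence, while the rest is at most $M$ in absolute value. The intermediate value theorem completes the proof. □

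## 3. Tauberian Property of the Saddlepoint

THEOREM 3.1. *Under (C. 1) and (C. 2) we have $\liminf_{t\to\infty}\alpha(t)/H(t)\ge 1/(2M)$. If (C. 3) also holds, then*

$$\alpha(t)\sim-\frac1{2M}\log(1-F(t))\quad\text{as}\quad t\to\infty.$$

PROOF. Fix $\lambda>0$ and $0<c<M$, and choose $m>0$ such that $\psi\ge c$ on $[m,\infty)$. Put $q=\bar F(t)=e^{-H(t)}$, which tends to $0$. Since $\psi$ is odd, $g(t,\lambda H(t))=P-N$, where

$$P=\int_{x>t}\psi(x-t)\,q^{-\lambda\psi(x-t)}\,dF(x),\qquad N=\int_{x<t}\psi(t-x)\,q^{\lambda\psi(t-x)}\,dF(x).$$

In both integrals the value of $\psi$ lies in $[0,M]$, and it lies in $[c,M]$ when $|x-t|\ge m$. Therefore

$$c\,q^{-\lambda c}\,\bar F(t+m)\le P\le Mq^{1-\lambda M}, \tag{3.1}$$

$$c\,q^{\lambda M}F(t-m)\le N\le Mq^{\lambda c}+M\bar F(t-m). \tag{3.2}$$

The last two terms in (3.2) come from $x\le t-m$ and $t-m<x<t$, respectively.

If $2\lambda M<1$, then

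$$\frac PN\le\frac{M\,q^{1-2\lambda M}}{c\,F(t-m)}\to0,$$

so $\alpha(t)>\lambda H(t)$ for large $t$ by Lemma 2.1.

If $2\lambda M>1$, take $c$ so close to $M$ that $2\lambda c>1$. Condition (C. 3) gives $\bar F(t\pm m)=q^{1+o(1)}$, whence

$$\frac NP\le\frac Mc\left(q^{2\lambda c-1+o(1)}+q^{\lambda c+o(1)}\right)\to0,$$

so $\alpha(t)<\lambda H(t)$ for large $t$. Letting $\lambda$ tend to $1/(2M)$ from each side proves the theorem. □

The same computation shows that the tail condition cannot be weakened.

PROPOSITION 3.2. *Assume (C. 1), (C. 2) and $\limsup_{x\downarrow0}\psi(x)<M$. Then (1.2) holds if and only if (C. 3) holds.*

PROOF. By Theorem 3.1, only necessity remains. Choose $\delta>0$ and $b<M$ such that $\psi\le b$ on $(0,\delta]$, and keep the notation of the preceding proof. Suppose that (C. 3) fails. By Note 1.1 there are $\eta>0$ and a sequence of values $t\to\infty$ along which $\bar F(t+\delta)\le q^{1+\eta}$. Splitting $P$ at $t+\delta$ and using the lower bound in (3.2), we obtain along this sequence

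$$\frac PN\le\frac{M}{c\,F(t-m)}\left(q^{1-\lambda(M+b)}+q^{1+\eta-2\lambda M}\right). \tag{3.3}$$

Both exponents are positive at $\lambda=1/(2M)$, and hence also at some $\lambda>1/(2M)$. For this $\lambda$, Lemma 2.1 gives $\alpha(t)>\lambda H(t)$ eventually along the sequence. Thus (1.2) fails. □

NOTE 3.3. The only nondecreasing score satisfying (C. 2) that Proposition 3.2 omits is $\psi=M\operatorname{sgn}$. For this score and continuous $F$, equation (1.1) gives $\alpha(t)=(2M)^{-1}\log\{F(t)/\bar F(t)\}$, so (1.2) holds without (C. 3). Hence, for continuous $F$ satisfying (C. 1), the validity of (1.2) is decided for all nondecreasing scores satisfying (C. 2).

NOTE 3.4. The following two examples satisfy the assumptions (A. 1)–(A. 3) of Takeuchi (2006), but not (1.2). Of these assumptions only (A. 3), namely $t\int\psi(x-t)\,dF(x)<0$ for $t\ne0$, needs checking. In each example $F$ has a symmetric density $f$ that is strictly decreasing in $|x|$, and (A. 3) follows from

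$$\int\psi(x-t)\,dF(x)=\int_0^\infty\psi(u)\{f(t+u)-f(t-u)\}\,du.$$

(a) Let $\bar F(x)=\frac12\exp(1-e^x)$ for $x\ge0$, and let $\psi=\tanh$, so that $M=1$. This score is continuous, strictly increasing and concave on $[0,\infty)$, so it also meets the extra requirements in the original proof. Here $H(t+\frac12)/H(t)\to\sqrt e>\frac32$. Thus (3.3) holds for all large $t$ with $\delta=\eta=\frac12$ and $b=\tanh\frac12<\frac12$. Taking $\lambda=\frac23$ gives $\alpha(t)>\frac23H(t)$ for all large $t$, whereas (1.2) predicts $\frac12H(t)$.

(b) The limit condition in (C. 2), which the original proof also imposes, cannot simply be dropped. Let $f(x)=\frac12e^{-|x|}$, and let $\psi(x)=\sin x$ for $|x|\le\pi$ and $\psi(x)=0$ otherwise. For $t\ge\pi$,

$$g(t,\alpha)=\tfrac12e^{-t}\int_{-\pi}^{\pi}\sin u\,\exp[\alpha\sin u-u]\,du.$$

So $\alpha(t)$ is constant for $t\ge\pi$, although (C. 3) holds.

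NOTE 3.5. The gap in the original proof is in the use of the upper bound (4.5) of Takeuchi (2006). That bound involves the logarithm of a fraction with denominator $\bar F(t)+\bar F(t+m)-\bar F(t-m)$, which is then treated as comparable to $\bar F(t)$. For the normal and Laplace distributions, however, this denominator is negative when $m\ge1$ and $t$ is large. Theorem 3.1 covers both distributions.

We turn to the Laplace transform $\varphi_F(s)=\int_0^\infty e^{-sx}\,dF(x)$. For continuous symmetric $F$, Fubini's theorem gives

$$1-2\varphi_F(s)=2s\int_0^\infty e^{-su}\bar F(u)\,du,\qquad s>0. \tag{3.4}$$

Let $\rho>0$ and let $l$ be slowly varying at infinity. Corollary 4.10 of Takeuchi (2006) assumes (1.2) and asserts the equivalence of

$$1-2\varphi_F(s)\sim s^{1-\rho}\,l(1/s)\quad\text{as}\quad s\downarrow0 \tag{3.5}$$

and

$$\alpha(t)\sim-\frac1{2M}\log\frac{t^{\rho-1}l(t)}{2\Gamma(\rho)}\quad\text{as}\quad t\to\infty. \tag{3.6}$$

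We show that (3.5) implies (3.6) without assuming (1.2). The converse is false as stated (Note 3.8), but for $\rho<1$ it holds on the logarithmic scale. The first implication uses Karamata's theorem in the following form.

THEOREM 3.6. (Feller (1971), Section XIII.5, Theorem 4) *Let $v\ge0$ be bounded and monotone on $(0,\infty)$, let $\rho>0$, and let $l$ be slowly varying. Then $\int_0^\infty e^{-sx}v(x)\,dx\sim s^{-\rho}l(1/s)$ as $s\downarrow0$ if and only if $v(x)\sim x^{\rho-1}l(x)/\Gamma(\rho)$ as $x\to\infty$.*

COROLLARY 3.7. *Assume (C. 1) and (C. 2), and let $F$ be continuous and symmetric.*

(i) *Relation (3.5) implies both (1.2) and (3.6).*

(ii) *If $0<\rho<1$ and (1.2) holds, then (3.6) is equivalent to*

$$\log(1-2\varphi_F(s))\sim\log\{s^{1-\rho}\,l(1/s)\}\quad\text{as}\quad s\downarrow0. \tag{3.7}$$

PROOF. (i) By (3.4) and Theorem 3.6, $\bar F(t)\sim t^{\rho-1}l(t)/(2\Gamma(\rho))$. Hence $H(2t)-H(t)$ is bounded for large $t$, and so is $H(t+1)-H(t)$. This gives (C. 3), and Theorem 3.1 yields (1.2) and (3.6).

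(ii) Put $\beta=1-\rho\in(0,1)$ and $W(x)=1-2\varphi_F(1/x)$. Since $\log l(x)=o(\log x)$, relation (3.7) means that $W(x)=x^{-\beta+o(1)}$. In view of (1.2), relation (3.6) means that $\bar F(x)=x^{-\beta+o(1)}$. From (3.4), the monotonicity of $\bar F$ and $2(1-e^{-1})>1$, we have for all $x,y>0$

$$\bar F(x)\le W(x)\le\frac2x\int_0^y\bar F(u)\,du+2\bar F(y). \tag{3.8}$$

Under either relation $\bar F(u)\le u^{-\beta+o(1)}$, so the integral in (3.8) is at most $y^{1-\beta+o(1)}$. If (3.6) holds, the choice $y=x$ gives (3.7). If (3.7) holds, the choice $x=y^{1+\varepsilon}$ with $\varepsilon>0$ gives

$$y^{-\beta-\beta\varepsilon+o(1)}\le y^{-\beta-\varepsilon+o(1)}+2\bar F(y).$$

Because $\beta<1$, the first term on the right is negligible compared with the left side. Thus $\bar F(y)\ge y^{-\beta-\beta\varepsilon+o(1)}$ for every $\varepsilon>0$, and (3.6) follows. □

Logarithmic comparisons of a tail with its Laplace transform, as in the proof of (ii), are known; see for example Mimica (2013).

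NOTE 3.8. Relation (3.7) cannot be replaced by (3.5) in part (ii). Take the symmetric $F$ with $\bar F(x)=\frac12(1+x)^{-1/2}$ for $x\ge0$, and take $\rho=\frac12$. By Theorem 3.1, both (1.2) and (3.6) hold for every positive constant $l$. By Theorem 3.6, relation (3.5) holds for only one constant, $l=\sqrt\pi$.
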